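\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Proving Bose Selection in the Steady State,\\ One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ particles that jump among $K$ states at rates that grow linearly with the occupation of the target state. This process describes driven-dissipative ideal Bose gases, and also imitation with mutation in zero-sum games. Mean-field theory predicts \emph{Bose selection}: the states holding a positive fraction of the particles form the support of an optimal strategy of an associated game. The prediction lets $N\to\infty$ first, whereas a steady state lets $t\to\infty$ first. We prove it for the exact steady state, without detailed balance and without a formula for the stationary law. When the optimal strategy $p$ is unique, as it generically is, we show:
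\begin{itemize}
\item For bosons, the mean occupation of every state $i$ is $Np_i+O(1)$.
\item If spontaneous jumps are weakened by a factor $s_N\le1$, the mean fractions converge to $p$ in every such network if and only if $s_N\log N\to\infty$.
\item With independent uniform rates and $K\to\infty$, selection sets in at $N\approx K^{3/2}$, up to a factor $\sqrt{\log K}$.
\end{itemize}
Mean-field theory can nevertheless be wrong about fluctuations: a depleted bosonic state can have bounded mean and diverging variance. Our main tool adapts the gambler's-ruin comparison of Su, Zubeldia and Lynch to a coordinate whose bias changes sign over time.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In many large systems, a state attracts newcomers in proportion to how crowded it already is. Two examples are:
\begin{itemize}
\item Open quantum gases: An ideal Bose gas that is driven periodically, or coupled to several heat baths, settles into a steady state without detailed balance. A boson enters a state that holds $x$ others at a rate proportional to $x+1$ \cite{V13,V15}.
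\item Evolutionary games: An agent that loses a pairwise contest adopts the winner's strategy, and agents occasionally mutate. The rate of entering a strategy with $x$ users is proportional to $x+s$, where $s$ measures the strength of mutation \cite{KWKF}.
\end{itemize}
Both are instances of one system of coupled birth-death processes, known in probability as the \emph{inclusion process} \cite{GRV,KS}. A state is a \emph{condensate} if its long-time average occupation is of order $N$, and it is \emph{depleted} if that average is $o(N)$ \cite{KWKF}. The basic problem is to determine which states are the condensates.

In thermal equilibrium the answer is the ground state. Vorberg, Wustmann, Ketzmerick and Eckardt \cite{V13} discovered that out of equilibrium several states can be condensates together, and they named this \emph{Bose selection}. Their evidence consists of moment closures and simulations \cite{V13,V15}. Knebel, Weber, Kr\"uger and Frey \cite{KWKF} analyzed the differential equation obtained as $N\to\infty$. They showed that its surviving states form the support of an optimal strategy of a zero-sum game. As they point out, this describes the leading time scale, and relaxation to the steady state takes place later. To our knowledge, the selection rule for the steady state has been proved only when the stationary law has an explicit product form \cite{GRV}.

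The usual way of exchanging $N\to\infty$ and $t\to\infty$ gives little here. Limits of stationary laws are invariant measures of the differential equation \cite{Ben}, but the equation has many of these. Every configuration with all particles in one state is a rest point, and the predicted equilibrium can be surrounded by closed orbits. Noise carries the process across these orbits until a selected state is empty. The state must then be refilled by spontaneous jumps, which do not appear in the equation at all.

\paragraph{Contributions}
Our starting point is an idea that Su, Zubeldia and Lynch \cite{SZL} used for collaborative bandit learning. They follow a single coordinate of a coupled birth-death process and bound its upward and downward rates regardless of the other coordinates. Spontaneous jumps supply an initial stake, and a gambler's-ruin estimate does the rest. In their problem the chosen coordinate is always favored. In ours, a selected state can be favored and disfavored in turn.

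We therefore read the bias off the mean-field trajectory over a window of length proportional to $\log N$, and use a ruin function that depends on time. The logarithm of the coordinate then gains the integral of its bias, minus a cost that does not depend on the length of the window. In the steady state the expected gain is zero, so no state can have a positive average bias in the limit. This is the condition that defines an optimal strategy.
\begin{itemize}
\item For bosons we prove an explicit inequality, valid for all $N$ and $K$, that bounds the occupation of the unselected states by a constant. For generic rates it gives all mean occupations up to $O(1)$. For positive rates, generic or not, all selected states are macroscopically occupied at the same time (Theorem \ref{thm:boson}).
\item The mean fractions still obey the selection rule when the spontaneous rate $s$ is any positive constant, or even tends to zero with $s\log N\to\infty$ (Theorem \ref{thm:rare}). This condition cannot be weakened (Corollary \ref{cor:iff}).
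\item A depleted bosonic state can have a power-law tail, where mean-field theory predicts a geometric law (Theorem \ref{thm:four}).
\item In a large random network, we locate the particle number at which selection sets in (Theorem \ref{thm:random}).
\end{itemize}
Section \ref{sec:conclusion} compares these results with earlier work. Complete proofs are in the appendices.

\section{Model}
\label{sec:model}
\paragraph{Dynamics}
A configuration is a vector $x\in\mathbb{Z}_+^K$ with $\sum_i x_i=N$. A particle moves from state $j$ to state $i\ne j$ at rate
\begin{equation}
\label{eq:rates}
q(x,x+e_i-e_j)=\frac1N\,r_{ij}\,x_j\,(x_i+s_{ij}),
\end{equation}
where $r_{ij}\ge0$, $r_{ii}=0$ and $s_{ij}>0$. This is the model of \cite{KWKF}; the factor $1/N$ only fixes the unit of time. Bosons correspond to $s_{ij}=1$. We call the part of the rate that contains $s_{ij}$ \emph{spontaneous}.

We assume that the directed graph of positive $r_{ij}$ is strongly connected. The resulting Markov chain $X(t)$ is then irreducible. We write $L$ for its generator, $\pi$ for its stationary law, $Y(t)=X(t)/N$, and
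\[
n_i=\E_\pi X_i,\qquad R=\max_{i,j}r_{ij},\qquad \lambda_i=\sum_j r_{ji}s_{ji}.
\]
By the ergodic theorem, $n_i$ is the long-time average occupation of state $i$. We also put
\[
s=\min\{1,\min_{i\neq j}s_{ij}\},\qquad S=\max\{1,\max_{i\ne j}s_{ij}\}.
\]
Logarithms are natural. The harmonic numbers $H(k)=\sum_{l=1}^k1/l$, with $H(0)=0$, satisfy $\log(k+1)\le H(k)\le1+\log k$ for $k\ge1$.

\paragraph{The mean-field prediction}
Let $A$ be the antisymmetric matrix with entries $a_{ij}=r_{ij}-r_{ji}$, and let $\Delta$ be the set of probability vectors in $\mathbb{R}^K$. As $N\to\infty$, over bounded times, $Y(t)$ follows the equation
\begin{equation}
\label{eq:ode}
\dot y_i=y_i\,(Ay)_i .
\end{equation}
The optimal strategies of the zero-sum game $A$ form the set $\calP=\{p\in\Delta: Ap\le0\}$. For all $A$ outside a set of measure zero, $\calP$ is a single point \cite{KWKF}.

In general, we fix $p\in\calP$ with $p-Ap>0$ (Fact \ref{fact:tucker}) and define
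\[
I=\{i:p_i>0\},\qquad g=-Ap .
\]
Since $p\cdot g=0$, we have $g_j>0$ exactly when $j\notin I$. By antisymmetry,
\begin{equation}
\label{eq:gap}
p\cdot Ay=g\cdot y\qquad\text{for all } y\in\mathbb{R}^K .
\end{equation}
The prediction is that $I$ is the set of condensates, and that $n/N\to p$ when $\calP=\{p\}$.

\paragraph{Coordinate processes}
Put $b_i(y)=\sum_jr_{ij}y_j$ and $d_i(y)=\sum_jr_{ji}y_j$, so that $(Ay)_i=b_i(y)-d_i(y)$. Summing \eqref{eq:rates} shows that, whatever the other coordinates are,
\begin{equation}
\label{eq:updown}
\begin{aligned}
&X_i\text{ moves up by one at rate at least }(X_i+s)\,b_i(Y),\\
&X_i\text{ moves down by one at rate }X_i\,\bigl(d_i(Y)+\lambda_i/N\bigr).
\end{aligned}
\end{equation}
We call $(AY)_i$ the \emph{bias} of coordinate $i$.

\section{Main Results}
\label{sec:main}

\subsection{Selection in the Steady State}
We begin with the range of spontaneous rates that includes bosons.

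\begin{theorem}
\label{thm:boson}
Suppose that all $s_{ij}\ge1$.
\begin{enumerate}
\item[(a)] For every $N$ and $K$, we have $(An)_i\le\lambda_i$ for all $i$, and
\[
\sum_{j\notin I}g_j\,n_j\le\sum_{i\in I}p_i\lambda_i .
\]
\item[(b)] If $\calP=\{p\}$, then $|n_i-Np_i|\le C$ for all $i$.
\item[(c)] If $r_{ij}>0$ for all $i\ne j$, then for every $\theta\in(0,1)$ and $v\ge0$,
\[
\pi\Bigl\{\min_{i\in I}X_i\le vN\Bigr\}\le C_\theta\,(v+1/N)^{\theta}.
\]
\end{enumerate}
The constants $C$ and $C_\theta$ depend on $(r_{ij})$ and $(s_{ij})$, but not on $N$ or $v$.
\end{theorem}

Thus the condensates are exactly the states in $I$ whenever the rates are generic or all positive. The bound in (a) can be asymptotically attained. For two bosonic states with $r_{12}>r_{21}$, it reads $n_2\le r_{21}/(r_{12}-r_{21})$, which is the Bose--Einstein occupation of the excited state.

\begin{proof}[Proof Sketch of Theorem \ref{thm:boson}]
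Suppose that the bias is zero and ignore $\lambda_i/N$. Watched at its own jump times, $X_i$ is then a walk whose odds of moving up from $k$ are at least $(k+1):k$. The function $H$ is the gambler's-ruin scale for these odds. In general, the drift of $H(X_i)$ is at least the bias minus $\lambda_i/N$. Averaging under $\pi$ gives (a), and (b) follows by linear programming. For (c), we apply a convex function to $\sum_ip_iH(X_i)$ and use that this sum fluctuates strongly when a selected state is nearly empty. See Appendix \ref{app:boson}.
\end{proof}

For $s<1$ the drift of $H(X_i)$ can fall short of the bias by a constant when $X_i$ is small, so this argument breaks down. The selection rule for the mean fractions still holds.

\begin{theorem}
\label{thm:rare}
There is an absolute constant $N_0$ such that, if $N\ge N_0$ and $KS\le\sqrt N$, then
\[
\max_i\frac{(An)_i}{N}\le\frac{160R}{s\log N},\qquad
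\sum_{j\notin I}g_j\frac{n_j}{N}\le\frac{160R}{s\log N}.
\]
If in addition $\calP=\{p\}$, then $\|n/N-p\|_1\le C/(s\log N)$, where $C$ depends only on $(r_{ij})$.
\end{theorem}

\begin{proof}[Proof Sketch of Theorem \ref{thm:rare}]
For a configuration $x$, let $y(t)$ solve \eqref{eq:ode} with $y(0)=x/N$. The accumulated bias of coordinate $i$ is
\[
\Gamma_i(x,T)=\int_0^T(Ay(t))_i\,dt .
\]
Put $\epsilon_N=2N^{-1/16}$ and $\zeta_N=N^{-1/4}\log N$. In the next two lemmas, $N\ge N_0$, $KS\le\sqrt N$, $0\le T\le(\log N)/(32R)$, and $x$ is arbitrary.

\begin{lemma}
\label{lem:track}
$\PP_x\bigl\{\sup_{t\le T}\|Y(t)-y(t)\|_1>\epsilon_N\bigr\}\le\zeta_N$.
\end{lemma}

Lemma \ref{lem:track} is too coarse to follow a state that holds only a few particles. It does determine that state's bias, which is enough for a ruin estimate.

\begin{lemma}
\label{lem:ruin}
Let $W=\max\{0,\,(x_i+1)e^{\Gamma_i(x,T)-1}-1\}$. For every $v\in(0,1)$,
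\begin{equation}
\label{eq:pgf}
\E_x(1-v)^{X_i(T)}\le(1+Wv)^{-s}+\zeta_N .
\end{equation}
Consequently,
\begin{equation}
\label{eq:gain}
\E_xH(X_i(T))\ge H(x_i)+\Gamma_i(x,T)-3-\frac1s .
\end{equation}
\end{lemma}

The cost $3+1/s$ is paid once per window, however often the coordinate is ruined and restarted. Averaging \eqref{eq:gain} under $\pi$ and dividing by $T$ gives the theorem. See Appendices \ref{app:track}--\ref{app:rare}.
\end{proof}

\subsection{Where the Prediction Stops}
Consider four states, with all $s_{ij}$ equal to $s\in(0,1]$ and with
\begin{equation}
\label{eq:four}
r_{13}=r_{43}=r_{21}=r_{24}=r_{14}=1,\qquad r_{32}=2 .
\end{equation}
All other rates are zero. The states $1,2,3$ form a rock-paper-scissors cycle, and state $4$ is a copy of state $1$ that loses to it. The unique optimal strategy is $p=(\frac12,\frac14,\frac14,0)$, so state $4$ is predicted to be depleted.

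\begin{theorem}
\label{thm:four}
For the network \eqref{eq:four}, the following hold.
\begin{enumerate}
\item[(a)] For all $N$ and $s$, we have $\pi\{X_4=N\}\ge\frac18e^{-6sH(N)}$.
\item[(b)] For $s=1$, we have $n_4\le3$ for all $N$. However, there is $c>0$ such that
\[
\liminf_{N\to\infty}\pi\{X_4\ge k\}\ge c/k^2\qquad\text{for every }k\ge1 .
\]
In particular, the variance of $X_4$ tends to infinity with $N$.
\end{enumerate}
\end{theorem}

By (a), $n_4$ grows polynomially in $N$ for each fixed $s<1/6$. So the constant bound of Theorem \ref{thm:boson} does not extend to all $s>0$. Part (b) should be compared with the mean-field closure of \cite{V15}, in which a depleted state has a geometric law, of variance $n_4(n_4+1)$.

If $s\log N$ is bounded along a subsequence, then (a) keeps $n_4/N$ away from zero along it. Together with Theorem \ref{thm:rare}, this gives the exact threshold.

\begin{corollary}
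\label{cor:iff}
Let all $s_{ij}$ equal $s_N\in(0,1]$. Then $n/N\to p$ for every fixed network with $\calP=\{p\}$ if and only if $s_N\log N\to\infty$.
\end{corollary}

\begin{proof}[Proof Sketch of Theorem \ref{thm:four}]
Merging states $1$ and $4$ gives a three-state process with an explicit stationary law. For (a), we follow the walk $X_4$ from the configuration with all particles in state $3$. For (b), the merged state holds a fraction $O(1/k)$ of the particles with probability of order $1/k^2$. As it recovers, state $4$ accumulates a bias of about $\log k$, and Lemma \ref{lem:ruin} applies. See Appendix \ref{app:four}.
\end{proof}

\subsection{Large Random Networks}
Independent random rates are a standard test case, in which about half of the states are predicted to be selected \cite{V13,KWKF}. Since Theorem \ref{thm:boson}(a) holds for all $N$ and $K$, we can ask how many particles are needed to see this.

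\begin{theorem}
\label{thm:random}
Let $s_{ij}=1$, and let the $r_{ij}$, $i\ne j$, be independent and uniform on $[0,1]$. Let $K\to\infty$ and $N=N(K)$. The following hold in probability over the rates.
\begin{enumerate}
\item[(a)] There are $(\frac12+o(1))K$ states outside $I$. If $N/K^{3/2}\to\infty$, then for every $\delta>0$, all but $o(K)$ of them satisfy $n_j\le\delta N/K$.
\item[(b)] If $N\sqrt{\log K}/K^{3/2}\to0$, then $\sum_j|n_j-N/K|=o(N)$.
\end{enumerate}
\end{theorem}

The count of states in (a) is due to Brandl \cite{Bra}; our contribution concerns the occupations. By (b), no fixed density $N/K$ produces selection in a large network of this kind.

\begin{proof}[Proof Sketch of Theorem \ref{thm:random}]
Most gaps $g_j$ with $j\notin I$ are at least of order $K^{-1/2}$, while Theorem \ref{thm:boson}(a) gives $g\cdot n\le K$. This yields (a). Part (b) uses a different tool. An entropy inequality shows that the symmetric part of the rates levels the occupations faster than the antisymmetric part can separate them. See Appendix \ref{app:random}.
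\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}
We showed that the selection rule derived from mean-field theory governs the exact steady state, and we found how much spontaneous motion this requires. Our work differs from the closest earlier results as follows.
\begin{itemize}
\item We take $t\to\infty$ first. The strategy $p$, the set $I$ and the Lyapunov function $\sum_ip_i\log y_i$ all appear in the analysis of \eqref{eq:ode} in \cite{KWKF}. Bounding the average bias by integrating $\log y_i$ is classical for replicator equations \cite{HSV}, and a logarithmic potential bounds absorption times in \cite{CGK} when there are no spontaneous jumps. These arguments stop when a coordinate reaches zero. Ours continue through such visits.
\item We need no formula for the stationary law. Product forms are used in \cite{GRV}, and reversibility in Sandholm's study of imitation with committed agents \cite{San}. Averaging for a cyclic three-state model is carried out in \cite{BFP}. Kim and Seo \cite{KS} do treat inclusion processes without product form, but with $s\log N\to0$, and they ask whether all particles occupy one state. We work on the other side of that scale, which also appears for two-strategy games in \cite{WGWT}.
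\item We allow a bias of either sign. With constant rates $\beta>\alpha$ and a long window, the factor $(1-w)^k$ in the proof of Lemma \ref{lem:ruin} tends to $(\alpha/\beta)^k$. This is the ruin bound used in \cite{SZL}. Its time-dependent form comes from Kendall's generating function for linear birth-death processes \cite{Ken}.
\end{itemize}
Some questions remain. When $\calP$ is not a single point and Theorem \ref{thm:boson}(c) does not apply, we prove only that the condensates lie in $I$. We do not identify the limiting joint law of the condensate fractions, and a factor $\sqrt{\log K}$ separates the two parts of Theorem \ref{thm:random}.

\appendix

\section{Known Facts}
We repeatedly use that $\E_\pi Lf=0$ for every function $f$ of the configuration. We also use the following published results.

\begin{fact}[\cite{Tuc}]
\label{fact:tucker}
For every antisymmetric matrix $A$, there is $p\in\Delta$ with $Ap\le0$ and $p-Ap>0$ in every coordinate.
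\end{fact}

\begin{fact}[A special case of \cite{Hof}]
\label{fact:hoffman}
For every antisymmetric matrix $A$, there is a constant $C_A$ such that each $y\in\Delta$ lies within $\ell_1$-distance $C_A\max_i\max\{0,(Ay)_i\}$ of $\calP$.
\end{fact}

\begin{fact}[\cite{Bra}]
\label{fact:brandl}
Suppose that the entries of $A$ above the diagonal are i.i.d., with a density symmetric about zero. Then almost surely $\calP$ is a single point, and its support is uniformly distributed over the subsets of odd size.
\end{fact}

\begin{fact}[\cite{Ball}]
\label{fact:ball}
If $U_1,U_2,\dots$ are independent and uniform on $[0,1]$, and $w$ is a nonzero vector, then $\sum_iw_iU_i$ has a density bounded by $\sqrt2/\|w\|_2$.
\end{fact}

\section{Selection in the Steady State}

\subsection{Proof of Theorem \ref{thm:boson}}
\label{app:boson}
Here $s=1$. An upward step of $x_i$ raises $H(x_i)$ by $1/(x_i+1)$, and a downward step lowers it by $1/x_i$. With $y=x/N$, \eqref{eq:updown} gives
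\begin{equation}
\label{eq:LH}
L\,H(x_i)\ge b_i(y)-\Bigl(d_i(y)+\frac{\lambda_i}N\Bigr)\one_{\{x_i\ge1\}}\ge(Ay)_i-\frac{\lambda_i}{N}.
\end{equation}
Averaging under $\pi$ gives $(An)_i\le\lambda_i$. By \eqref{eq:gap}, $g\cdot n=p\cdot An\le p\cdot\lambda$. This proves (a). Part (b) follows from Fact \ref{fact:hoffman} applied to $n/N$.

For (c), put $\kappa=1-\theta$ and
\[
\Phi(x)=\sum_{i\in I}p_iH(x_i)-H(N),\qquad f=e^{\kappa\Phi},\qquad U(x)=\frac{1+\min_{i\in I}x_i}{N}.
\]
Then $\log U-1\le\Phi\le0$, so $U^\kappa/e\le f\le1$. By \eqref{eq:LH} and \eqref{eq:gap}, $L\Phi\ge-p\cdot\lambda/N$. A jump changes $\Phi$ by at most $1$, and $e^z-1\ge z+z^2/3$ for $z\ge-1$. Therefore
\begin{equation}
\label{eq:Lf}
Lf(x)\ge-\frac{p\cdot\lambda}{N}+\frac{\kappa^2}{3}f(x)\sum_{x'}q(x,x')\bigl(\Phi(x')-\Phi(x)\bigr)^2 .
\end{equation}

Let $p_*=\min_{i\in I}p_i$ and $r_*=\min_{i\ne j}r_{ij}$, and suppose that $U\le p_*/(2K)$. Choose $i\in I$ with $x_i+1=NU$ and a state $j$ with $x_j\ge N/K$. Then $j\ne i$. The jump from $j$ to $i$ has rate at least $r_*NU/K$, and it raises $\Phi$ by
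\[
\frac{p_i}{NU}-\frac{p_j}{x_j}\ge\frac{p_*}{NU}-\frac KN\ge\frac{p_*}{2NU}.
\]
So the sum in \eqref{eq:Lf} is at least $r_*p_*^2/(4KNU)$. Averaging \eqref{eq:Lf} under $\pi$ gives
\[
\E_\pi\bigl[U^{-\theta};\ U\le p_*/(2K)\bigr]\le\frac{12eK\,p\cdot\lambda}{\kappa^2r_*p_*^2}.
\]
Hence $\E_\pi U^{-\theta}$ is bounded uniformly in $N$, and (c) follows from Markov's inequality. \qed

\subsection{Proof of Lemma \ref{lem:track}}
\label{app:track}
In this subsection and the next two, we rescale time so that $R=1$. Then $|a_{ij}|\le1$, $\lambda_i\le\sqrt N$ and $T\le(\log N)/32$. We choose $N_0$ so that, for all $N\ge N_0$ and all such $T$,
\begin{equation}
\label{eq:N0}
2TN^{-1/2}\le N^{-1/8},\qquad 3\epsilon_NT\le1,\qquad 2\zeta_N\log N\le1 .
\end{equation}

Let $F_i(y)=y_i(Ay)_i$. For $y,y'\in\Delta$,
\[
\|F(y)-F(y')\|_1\le\sum_i|y_i-y_i'|\,|(Ay)_i|+\sum_iy_i'\,|(A(y-y'))_i|\le2\|y-y'\|_1 .
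\]
Spontaneous jumps have total rate $\sum_jY_j\lambda_j\le\sqrt N$, and each moves $Y$ by $2/N$ in $\ell_1$. Thus
\[
Y(t)=Y(0)+\int_0^t\bigl(F(Y(u))+h(Y(u))\bigr)\,du+M(t),
\]
where $\|h\|_1\le2N^{-1/2}$ and $M$ is a martingale.

The total jump rate is at most $2N$, and each jump of $Y$ has squared Euclidean length $2/N^2$. So $\E\|M(T)\|_2^2\le4T/N$. Since $\|M\|_1^2\le K\|M\|_2^2$, Doob's inequality gives
\[
\PP_x\Bigl\{\sup_{t\le T}\|M(t)\|_1>N^{-1/8}\Bigr\}\le\frac{4TK}{N}\,N^{1/4}\le\zeta_N .
\]
Outside this event, Gronwall's inequality bounds $\sup_{t\le T}\|Y(t)-y(t)\|_1$ by $2N^{-1/8}e^{2T}\le\epsilon_N$. \qed

\subsection{Proof of Lemma \ref{lem:ruin}}
Let $\tau$ be the first time at which $\|Y(t)-y(t)\|_1>\epsilon_N$. Define the deterministic rates
\[
\beta(t)=\max\{0,\,b_i(y(t))-\epsilon_N\},\qquad \alpha(t)=d_i(y(t))+2\epsilon_N .
\]
By \eqref{eq:updown}, before time $\tau$ the coordinate $X_i$ moves up at rate at least $(X_i+s)\beta(t)$ and down at rate at most $X_i\alpha(t)$.

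For $t\in[0,T]$ put
\[
\Lambda(t)=\exp\int_t^T(\beta-\alpha)\,du,\qquad
\Theta(t)=\int_t^T\beta\Lambda\,du,\qquad
w(t)=\frac{v\Lambda(t)}{1+v\Theta(t)} .
\]
The function $1+\Theta-\Lambda$ vanishes at $T$ and has derivative $-\alpha\Lambda\le0$. Hence $\Lambda\le1+\Theta$ on $[0,T]$, and so $0<w<1$. Differentiating gives $-\dot w=\beta w(1-w)-\alpha w$.

Our ruin function is
\[
\varphi(t,k)=(1-w(t))^k\,(1+v\Theta(t))^{-s}.
\]
It satisfies $\varphi(T,k)=(1-v)^k$ and
\[
\frac{\partial_t\varphi}{\varphi}=(k+s)\beta w-k\alpha\frac{w}{1-w}.
\]
An upward step changes $\varphi$ by $-w\varphi$, and a downward step changes it by $w\varphi/(1-w)$. The rate bounds above therefore show that $\varphi(t\wedge\tau,X_i(t\wedge\tau))$ is a nonnegative supermartingale on $[0,T]$. With Lemma \ref{lem:track}, this gives
\[
\E_x(1-v)^{X_i(T)}\le\varphi(0,x_i)+\zeta_N .
\]

Since $s\le1$, we have $(1-w)^k\le(1+kw)^{-1}\le(1+kw)^{-s}$. Hence
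\[
\varphi(0,x_i)\le\bigl(1+v\,(\Theta(0)+x_i\Lambda(0))\bigr)^{-s}.
\]
The number $\Theta(0)+x_i\Lambda(0)$ is nonnegative and at least $(x_i+1)\Lambda(0)-1$. Also,
\[
\log\Lambda(0)\ge\Gamma_i(x,T)-3\epsilon_NT\ge\Gamma_i(x,T)-1 .
\]
So $\Theta(0)+x_i\Lambda(0)\ge W$, which proves \eqref{eq:pgf}.

For \eqref{eq:gain}, we use the identity $H(k)=\int_0^1(1-(1-v)^k)\,dv/v$. The integrand is nonnegative and $1/v\ge W/(1+Wv)$. Thus
\[
\E_xH(X_i(T))\ge\int_0^1\bigl(1-\zeta_N-(1+Wv)^{-s}\bigr)\frac{W\,dv}{1+Wv}\ge(1-\zeta_N)\log(1+W)-\frac1s .
\]
We have $\log(1+W)\le\log(N+1)+T\le2\log N$, so $\zeta_N\log(1+W)\le1$ by \eqref{eq:N0}. Finally,
\[
\log(1+W)\ge\log(x_i+1)+\Gamma_i(x,T)-1\ge H(x_i)+\Gamma_i(x,T)-2 .
\]
This proves \eqref{eq:gain}. \qed

\subsection{Proof of Theorem \ref{thm:rare}}
\label{app:rare}
Take $T=(\log N)/32$ and start the chain from $\pi$. Then $X(0)$ and $X(T)$ have the same law, so \eqref{eq:gain} gives $\E_\pi\Gamma_i(X(0),T)\le3+1/s$. By stationarity, Lemma \ref{lem:track} and \eqref{eq:N0},
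\[
T\,\frac{(An)_i}{N}=\E_\pi\int_0^T(AY(t))_i\,dt\le\E_\pi\Gamma_i(X(0),T)+\epsilon_NT+2\zeta_NT\le4+\frac1s\le\frac5s .
\]
Dividing by $T$ and undoing the time change gives the first inequality of the theorem. The second follows from \eqref{eq:gap}, and the last statement follows from Fact \ref{fact:hoffman}. \qed

\section{Where the Prediction Stops}
\label{app:four}
For the network \eqref{eq:four},
\[
Ay=(y_3+y_4-y_2,\ \ y_1+y_4-2y_3,\ \ 2y_2-y_1-y_4,\ \ y_3-y_1-y_2).
\]
Thus $p=(\frac12,\frac14,\frac14,0)$ lies in $\calP$, with $g=(0,0,0,\frac12)$. If $y\in\calP$, then \eqref{eq:gap} forces $y_4=0$. The first three inequalities then read $2y_3\le2y_2\le y_1\le2y_3$, so $y=p$.

\subsection{The Merged Process}
Let $Z=(X_1+X_4,X_2,X_3)$ and $\sigma=(2s,s,s)$.

\begin{lemma}
\label{lem:merge}
Under $\pi$, the vector $Z$ has the Dirichlet-multinomial law
\[
\nu(z)\propto\prod_{i=1}^3\frac{\sigma_i(\sigma_i+1)\cdots(\sigma_i+z_i-1)}{z_i!}.
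\]
\end{lemma}

\begin{proof}
The process $Z$ is an irreducible Markov chain. It moves a particle from $j$ to $i$ at rate $\rho_{ij}z_j(z_i+\sigma_i)/N$, where $\rho_{13}=\rho_{21}=1$, $\rho_{32}=2$, and the other $\rho_{ij}$ vanish.

We check stationarity directly, as is done for product laws in \cite{GRV}. Under $\nu$, the flow into $z$ by a jump from $j$ to $i$ equals $\nu(z)\rho_{ij}z_i(z_j+\sigma_j)/N$. So the inflow minus the outflow at $z$ is $\nu(z)/N$ times
\[
\sum_{i,j}\rho_{ij}(z_i\sigma_j-z_j\sigma_i)=s\bigl[(z_1-2z_3)+(2z_2-z_1)+2(z_3-z_2)\bigr]=0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:four}}
\paragraph{Part (a)}
Let $\xi_k=(0,0,N-k,k)$, and let $q_k$ be the total jump rate out of $\xi_k$. By Lemma \ref{lem:merge},
\[
\pi(\xi_0)=\prod_{k=0}^{N-1}\frac{s+k}{4s+k}\ge\frac14\,e^{-3sH(N)} .
\]
From \eqref{eq:rates},
\[
Nq(\xi_k,\xi_{k+1})=(N-k)(k+s),\qquad Nq_k=(N-k)(k+2s)+2ks .
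\]
The ratio $q(\xi_k,\xi_{k+1})/q_k$ equals $\frac12$ for $k=0$. For $0<k<N$, it is at least $\exp(-\frac sk-\frac{2s}{N-k})$.

Stationarity at $\xi_{k+1}$ gives $\pi(\xi_{k+1})q_{k+1}\ge\pi(\xi_k)q(\xi_k,\xi_{k+1})$. Iterating, we get
\[
\pi(\xi_N)\,q_N\ge\tfrac12\,e^{-3sH(N)}\,\pi(\xi_0)\,q_0 .
\]
Since $q_0=q_N=2s$, this proves (a).

\paragraph{Part (b)}
Let $s=1$. Then $(\lambda_1,\lambda_2,\lambda_3)=(1,2,2)$, and Theorem \ref{thm:boson}(a) gives $n_4/2\le3/2$.

Fix $k\ge1$. Define $T$ by $e^T=7e^3k$, and put $u=e^{-T}/4$. Let $B$ be the set of configurations with $x_1+x_4\le uN$ and $x_2\le N/4$. By Lemma \ref{lem:merge}, $\nu(z)\propto z_1+1$. So the limit law of $(Z_1,Z_2)/N$ has density $6m$ on the triangle $\{m,y_2\ge0,\ m+y_2\le1\}$. It follows that $\pi(B)\to3u^2/4$.

Take $x\in B$, let $y(t)$ solve \eqref{eq:ode} from $x/N$, and put $m=y_1+y_4$. Then $\dot m=m(y_3-y_2)\le m$. Hence $m\le\frac14$ on $[0,T]$ and $\int_0^Tm\,dt\le\frac14$. Next,
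\[
\dot y_2=y_2(3m+2y_2-2)\le-\tfrac34y_2\qquad\text{whenever }y_2\le\tfrac14,\ t\le T .
\]
So $y_2(t)\le\frac14e^{-3t/4}$ and $\int_0^Ty_2\,dt\le\frac13$. Since $(Ay)_4\ge1-2m-2y_2$, we conclude that $\Gamma_4(x,T)\ge T-2$.

For large $N$, Lemma \ref{lem:ruin} applies, with $W\ge e^{T-3}-1\ge6k$. Take $v=1/(2k)$, so that $(1-v)^k\ge\frac12$. By \eqref{eq:pgf},
\[
\PP_x\{X_4(T)<k\}\le2\,\E_x(1-v)^{X_4(T)}\le\tfrac12+2\zeta_N .
\]
Stationarity now gives $\pi\{X_4\ge k\}\ge\pi(B)(\frac12-2\zeta_N)$. The right side tends to $3u^2/8$, which is an absolute constant divided by $k^2$.

Finally, $\E_\pi X_4^2=\sum_{k\ge1}(2k-1)\,\pi\{X_4\ge k\}$ tends to infinity by Fatou's lemma, while the mean stays bounded. \qed

\section{Large Random Networks}
\label{app:random}

\subsection{Proof of Theorem \ref{thm:random}(a)}
The size of $I$ follows from Fact \ref{fact:brandl}. By the same fact, almost surely the game with state $j$ deleted has a unique optimal strategy $p^{(j)}$. This strategy is independent of the rates into and out of $j$.

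If $j\notin I$, then the restriction of $p$ is optimal in the smaller game, so it equals $p^{(j)}$. In that case
\[
g_j=\sum_{i\ne j}r_{ij}\,p^{(j)}_i-\sum_{i\ne j}r_{ji}\,p^{(j)}_i .
\]
Given $p^{(j)}$, the two sums are independent, and $\|p^{(j)}\|_2\ge K^{-1/2}$. By Fact \ref{fact:ball}, their difference has a density bounded by $\sqrt{2K}$. Hence, for every $t>0$,
\[
\PP\{j\notin I,\ g_j<t/\sqrt K\}\le\sqrt2\,t .
\]

Theorem \ref{thm:boson}(a) gives $g\cdot n\le K$. So at most $K^{5/2}/(t\delta N)$ states satisfy both $g_j\ge t/\sqrt K$ and $n_j>\delta N/K$. Choose $t=(K^{3/2}/(\delta N))^{1/2}$, which tends to zero. The expected number of states $j\notin I$ with $n_j>\delta N/K$ is then at most $(1+\sqrt2)tK=o(K)$. \qed

\subsection{Proof of Theorem \ref{thm:random}(b)}
Put $c_{ij}=r_{ij}+r_{ji}$ and $z_j=\sum_ia_{ji}$. The next lemma is an entropy estimate in the spirit of Donsker and Varadhan \cite{DV}.

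\begin{lemma}
\label{lem:entropy}
If all $s_{ij}=1$, then for every positive function $\psi$ of the configuration,
\[
\E_\pi\sum_{i\ne j}c_{ij}X_j(X_i+1)\Bigl(1-\frac{\psi(X+e_i-e_j)}{\psi(X)}\Bigr)\le z\cdot n .
\]
\end{lemma}

\begin{proof}
Write $Q=Nq$. For $x'=x+e_i-e_j$, we have $Q(x,x')=r_{ij}x_j(x_i+1)$ and $Q(x',x)=r_{ji}x_j(x_i+1)$. So the left side equals
\[
\sum_{x\ne x'}Q(x,x')\Bigl[\pi(x)\Bigl(1-\frac{\psi(x')}{\psi(x)}\Bigr)+\pi(x')\Bigl(1-\frac{\psi(x)}{\psi(x')}\Bigr)\Bigr].
\]
By the inequality of arithmetic and geometric means, and then by $\log t\le t-1$, the bracket is at most
\[
\Bigl(\sqrt{\pi(x)}-\sqrt{\pi(x')}\Bigr)^2\le\pi(x)\log\frac{\pi(x)}{\pi(x')}+\pi(x')-\pi(x).
\]
The logarithmic terms contribute $-N\,\E_\pi L\log\pi=0$. The remaining terms contribute
\[
\E_\pi\sum_{i\ne j}(r_{ji}-r_{ij})X_j(X_i+1)=z\cdot n,
\]
since the quadratic part vanishes by antisymmetry.
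\end{proof}

Let $J=\{j:n_j>N/K\}$ and $D=\sum_{j\in J}(n_j-N/K)$. Then $\sum_j|n_j-N/K|=2D$. Since $\sum_jz_j=0$, we have $z\cdot n\le2D\|z\|_\infty$.

Apply Lemma \ref{lem:entropy} with $\psi(x)=\exp(\epsilon\sum_{j\in J}x_j)$, where $0<\epsilon\le1$. Only jumps between $J$ and its complement contribute. We have $1-e^{-\epsilon}\ge\epsilon-\epsilon^2$ and $1-e^{\epsilon}\ge-\epsilon-\epsilon^2$. So a pair $j\in J$, $i\notin J$ contributes at least
\[
c_{ij}\bigl[\epsilon(X_j-X_i)-\epsilon^2(2X_iX_j+X_i+X_j)\bigr].
\]
Summing over pairs and using $c_{ij}\le2$, we obtain
\begin{equation}
\label{eq:level}
\epsilon\sum_{j\in J,\ i\notin J}c_{ij}(n_j-n_i)\le\epsilon^2(N^2+2KN)+2D\|z\|_\infty .
\end{equation}

Fix $\delta\in(0,1)$, and note that $\PP\{c_{ij}<\delta\}=\delta^2/2$. By Hoeffding's inequality and a union bound, the following hold with probability tending to one:
\begin{itemize}
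\item $\|z\|_\infty\le2\sqrt{K\log K}$;
\item for every $j$, at most $\delta^2K$ indices $i\ne j$ satisfy $c_{ij}<\delta$.
\end{itemize}
The differences $n_j-n_i$ in \eqref{eq:level} lie in $[0,n_j]$ and sum to $KD$. On this event, the sum on the left of \eqref{eq:level} is therefore at least $\delta(KD-\delta^2KN)$.

Choose $\epsilon=8\delta^{-1}\sqrt{(\log K)/K}$, which is at most $1$ for large $K$. Then $2D\|z\|_\infty\le\epsilon\delta KD/2$, and \eqref{eq:level} becomes
\[
\frac DN\le2\delta^2+\frac{16}{\delta^2}\Bigl(\frac NK+2\Bigr)\sqrt{\frac{\log K}{K}} .
\]
The last term tends to zero by hypothesis. As $\delta$ was arbitrary, $D/N\to0$ in probability. \qed

\end{document}
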